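# STEERED MERGING: THE CROSS-ENTROPY THAT CENTROIDS MUST DISCARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing examples by centroids lowers their cross-entropy by a sum of KL divergences. We ask how small the best centroids can make this gap when the feature dimension is unrestricted. For features in the unit ball, class weights of norm at most $R$, and $m$ centroids per class, the minimax gap per example is $(1+o(1))R^2/(4e\log m)$, whatever the number of classes. A one-pass rule that only merges nodes attains this offline optimum. It measures the covariance it has already discarded and steers later merges away from those directions. Partitions drawn independently of the data lose exactly a factor $e$, and optimal $k$-means can leave a constant gap at every $m$. As $R$ grows, no correction certified by the retained moments and centroids improves the leading constant. We also determine the sharp constant of the covariance-loss problem in every Schatten norm with $p>1$. Its Frobenius value, previously known up to a constant factor, is $(1+o(1))/\sqrt{4e\log m}$.

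## 1 INTRODUCTION

A continual learner on frozen features must evaluate its loss after the examples are gone. QUILT (Anonymous, 2027) retains an exact Gram matrix and a bounded set of class-pure centroids for this purpose. It chooses the centroids by $k$-means and expresses the lost cross-entropy as a sum of KL divergences. It can also add a quadratic correction built from the discarded covariance. That analysis takes the partition as given, and leaves open how much of the gap is unavoidable.

Quantization theory gives a gap of order $m^{-2/r}$ in a fixed dimension $r$. With hundreds of feature coordinates and at most thousands of centroids, this rate says little. A linear readout, however, inspects few directions at a time. A partition can therefore be useful even when every cell is wide, provided that its errors are spread over many directions. The $k$-means objective measures only their total size.

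We determine the worst-case gap over all dimensions, including its leading constant. The optimal partition can be built in one pass with irreversible merges. The construction gives exact moments a new role: they reveal which directions earlier compression has damaged, and so determine the metric for the next compression.

We then compare this rule with the alternatives. Data-independent partitions have a constant exactly $e$ times larger, and $k$-means has no vanishing dimension-free guarantee. Using the moments to correct the objective leaves the worst-case rate unchanged. With or without QUILT's correction, the learned readout also pays this rate.

## 2 PROBLEM SETTING AND MOTIVATION

A history contains $n$ features $\phi_i=(x_i,1)$, with $x_i\in\mathbb R^r$ and $\|x_i\|\le1$, and labels from $v\ge2$ classes. A readout $B$ has slopes $b_c$ and intercepts $\beta_c$. The set $\mathcal B_R$ requires $\|b_c\|\le R$ for every class and leaves the intercepts free. Write

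$$f_B(x)=\log\sum_c e^{b_c^\top x+\beta_c}.$$

A summary $\mathcal Q$ partitions each class into at most $m$ cells and records their masses and means. Let $\psi(i)$ be the mean of the cell containing example $i$. The learner also retains the Gram matrix $G$ and the feature–label moment $H$. Subtracting the weighted centroid Gram matrix from $G$, removing the bias coordinate and dividing by $n$ gives

$$S=\frac1n\sum_i(x_i-\psi(i))(x_i-\psi(i))^\top,\qquad \operatorname{tr}S\le1. \tag{1}$$

Let $L$ and $L_{\mathcal Q}$ be the summed cross-entropies of the history and of the weighted centroids. Their label terms agree, so the uniform gap is

$$\Gamma_R(\mathcal Q)=\sup_{B\in\mathcal B_R}\frac{L(B)-L_{\mathcal Q}(B)}n=\sup_{B\in\mathcal B_R}\frac1n\sum_i\big[f_B(x_i)-f_B(\psi(i))\big]. \tag{2}$$

The gap is nonnegative at every readout. Hence $\Gamma_R$ also bounds the excess mean loss of a minimizer of $L_{\mathcal Q}$ over $\mathcal B_R$.

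Throughout, $\ell=\log m$ and $m\to\infty$ with $R$ fixed. Every $o(1)$ term is uniform in $n$, $r$ and $v$. A *one-pass merging rule* receives each example once, as a singleton, and may only merge nodes of the same class.

The usual choice of centroids does not control Equation (2).

**Proposition 1 (Optimal $k$-means can retain a constant gap).** *For every $m$, there is a history whose unique optimal $m$-means partition has $\|S\|_{\rm op}=1/4$ and $\Gamma_R\ge\log\cosh(R/2)$. A partition of the same history into two cells has $\|S\|_{\rm op}\le3/(4m)$.*

In this example every cell discards the same direction (Appendix A.1). A better rule must coordinate errors across cells.

## 3 STEERING COMPRESSION WITH EXACT MOMENTS

### 3.1 A CODEBOOK FOR ONE METRIC

Set $\varepsilon=\ell^{-1/3}$ and $\ell'=(1-\varepsilon)\ell$. For $W\succeq0$ with eigenvalues $w_1\ge w_2\ge\cdots$, padded with zeros, define

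$$\tau(W)=\max_{k\ge1}\ e^{-2\ell'/k}\,\frac{w_1+\dots+w_k}{k}. \tag{3}$$

**Lemma 2 (Codebook).** *For all sufficiently large $m$ and every $W\succeq0$, there is a set $\mathcal C$ of at most $m^{1-\varepsilon/2}$ points such that*

$$\min_{c\in\mathcal C}(x-c)^\top W(x-c)\le(1+\varepsilon)^2\tau(W)\qquad\text{whenever }\|x\|\le1. \tag{4}$$

This is a uniform version of the ellipsoid covering of Dumer et al. (2004). It protects one known metric, whereas the memory must serve readouts that are not yet known.

### 3.2 CHOOSE THE METRIC FROM THE DISCARDED COVARIANCE

The right side of Equation (4) is the support function, at $W$, of the compact convex set

$$\mathcal K=\operatorname{conv}\Big\{(1+\varepsilon)^2\,\frac{e^{-2\ell'/k}}{k}\,P:\ k\ge1,\ P\text{ an orthogonal projection of rank at most }k\Big\}. \tag{5}$$

This is the condition needed for approachability (Blackwell, 1956). Whenever $S$ leaves $\mathcal K$, its displacement specifies a metric whose codebook moves it back.

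**Algorithm 1: Steered merging, with $\gamma=\ell^{-4}$.**

Keep the first $\lceil1/\gamma\rceil$ examples as singletons. They form epoch zero. Update $G,H$ throughout. For each later epoch, starting after $n$ examples:

1. Compute $S$ and its Frobenius projection $S^\circ$ onto $\mathcal K$.
2. Let $W$ be the positive part of $S-S^\circ$, and take its codebook from Lemma 2.
3. Process $\lceil\gamma n\rceil$ examples. Average each into the node indexed by this epoch, its class and its $W$-nearest codeword.
4. Let $n'$ be the new example count. Within each class, merge all nodes from epochs that ended at a count of at most $\gamma^2n'$.

**Resources.** The rule retains $G,H,W$, one codebook, the nodes and their epoch counters. These occupy $O(r^2+vmr)$ entries. It does not need to know the stream length.

**Theorem 3 (Sharp covariance loss).** *For all sufficiently large $m$, Algorithm 1 keeps at most $m$ nodes per class. Fix $p\in(1,\infty]$ and put $\nu=1-1/p$. On every stream and at every time, the Schatten norm of $S$ satisfies*

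$$\|S\|_p\le(1+o(1))\Big(\frac{\nu}{2e\log m}\Big)^{\nu}. \tag{6}$$

*Conversely, there is a history in dimension $\lceil2\log m/\nu\rceil$ on which every summary has $\|S\|_p\ge(1-o(1))(\nu/(2e\log m))^\nu$.*

One deterministic rule is thus optimal for all these norms, even among offline rules. The operator-norm value is $1/(2e\log m)$. It arises from a ball in dimension $d$, where compression leaves variance about $m^{-2/d}/d$ in an average direction. This expression is largest at $d=2\log m$.

The bound of Böhning (1992) gives $L-L_{\mathcal Q}\le n\|S\|_{\rm op}\|B\|_F^2/4$. If both losses carry the penalty $n\bar\lambda\|B\|_F^2/2$, the two objectives therefore agree at every readout within a factor $1+(1+o(1))/(4e\bar\lambda\log m)$.

## 4 THE MINIMAX CROSS-ENTROPY GAP

### 4.1 WHAT CENTROIDS MUST DISCARD

For two classes, $\Gamma_R\le R^2\|S\|_{\rm op}/2$. For $v$ classes, the same curvature bound is larger by a factor $v/2$. This factor can be removed.

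**Theorem 4 (Optimal gap).** *There is a randomized one-pass merging rule, with at most $m$ nodes per class, such that on every stream and at every time*

$$\mathbb E\,\Gamma_R\le(1+o(1))\frac{R^2}{4e\log m}. \tag{7}$$

*For two classes, Algorithm 1 attains this bound deterministically. For every $v\ge2$, there is a history in dimension $\lceil2\log m\rceil$ on which every summary has $\Gamma_R\ge(1-o(1))R^2/(4e\log m)$.*

The randomized rule first hashes examples into $m^{o(1)}$ buckets. It runs Algorithm 1 in each bucket, with one Gram matrix per bucket. Averaged over the buckets, every $f_B$ is then quadratic up to $o(1/\ell)$. Its Hessian has trace at most $R^2$ for any $v$, which gives Equation (7). A uniform gap $\eta$ consequently requires $\exp((1+o(1))R^2/(4e\eta))$ centroids per class in the worst case, and this many suffice.

### 4.2 THE VALUE OF LOOKING AT THE DATA

Call a rule *oblivious* if it assigns example $i$ to cell $h_i(x_i)$ of its class, where the random maps $h_i$ into $\{1,\dots,m\}$ are drawn independently of the history. Centroids are still the true cell means.

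**Theorem 5 (Oblivious partitions lose a factor $e$).** *Some oblivious rule has $\mathbb E\,\Gamma_R\le(1+o(1))R^2/(4\log m)$ on every history. For sufficiently large $r$ and $n$, every oblivious rule has $\mathbb E\,\Gamma_R\ge(1-o(1))R^2/(4\log m)$ on some history.*

The lower bound hides a low-dimensional signal in high-dimensional noise. A partition that does not know the signal subspace carries Fisher information at most $(2+o(1))\log m$ per signal direction.

### 4.3 MOMENTS IN THE PARTITION VERSUS MOMENTS IN THE OBJECTIVE

Additive constants do not affect learning. We therefore measure an estimate $\widehat L$ by the oscillation $\operatorname{osc}(L-\widehat L)$, its supremum minus its infimum over $\mathcal B_R$. For $\widehat L=L_{\mathcal Q}$, this equals $n\Gamma_R$.

QUILT's correction $C_\Delta$ cannot reduce this quantity. It does not depend on the intercepts, while the true gap vanishes as one intercept grows. The next result covers corrections of any form.

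**Theorem 6 (No certified correction improves the constant).** *Fix $R>100$. There is a history with the following property. For every summary of it, and every function $\widehat L$, some weighted history in the unit ball has the same $(G,H,\mathcal Q)$ and satisfies*

$$\frac1n\operatorname{osc}(L-\widehat L)\ge\Big(1-\frac{10}{\sqrt R}-o(1)\Big)\frac{R^2}{4e\log m}. \tag{8}$$

The proof moves the discarded variance in one direction onto rare examples, where it contributes little loss. The retained state cannot detect this change.

The logarithmic rate also holds for the readout that is actually learned.

**Proposition 7 (Excess loss in class-incremental learning).** *Let $v=2$ and $\alpha\in\{0,1\}$, and let $\widehat B$ minimize $L_{\mathcal Q}+\alpha C_\Delta$ over $\mathcal B_R$. With Algorithm 1, its excess mean loss over $\mathcal B_R$ is at most $(1+o(1))R^2/(4e\log m)$. There is an absolute $c>0$ such that, for large $m$, every one-pass merging rule has expected excess at least $cR^2/\log m$ on some class-incremental stream.*

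## 5 RELATED WORK

**Covariance loss.** Boedihardjo et al. (2024) introduced the minimization of $\|S\|_F$ over $m$-cell partitions. They proved an upper bound of order $\sqrt{\log\log m/\log m}$ and a lower bound of order $1/\sqrt{\log m}$. Jain et al. (2023) removed the iterated logarithm. These are the closest results to Theorem 3, which adds the sharp constant, the other Schatten norms and a deterministic one-pass rule. Eldan (2020) bounds conditional covariances under an entropy budget, rather than a bound on the number of cells.

**Quantization and communication.** The gap in Equation (2) is a Bregman quantization error (Banerjee et al., 2005). Fixed-dimensional asymptotics for such errors are studied by Lemaire et al. (2020) and Boutoille & Pagès (2026). Our hard history uses the lower bound of Shannon (1959). The value $1/(2\log m)$ also occurs in distributed correlation estimation, where one transmits the index of a Gaussian maximum (Hadar & Shayevitz, 2019; Hadar et al., 2019). Our oblivious rule uses that device. Its converse uses a Fisher-information bound of the kind developed by Barnes et al. (2020).

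**Streaming clustering.** Merge-only memories go back to incremental clustering (Charikar et al., 2004). Streaming $k$-means coresets can use a number of words independent of the stream length (Cohen-Addad et al., 2025). Those guarantees concern clustering costs. By Proposition 1, even an exact $k$-means solution can have a large cross-entropy gap.

## 6 DISCUSSION AND LIMITATIONS

In the worst case, irreversible merging costs nothing to leading order, provided that the discarded covariance guides the partition. The remaining logarithmic rate is a limitation of averaging examples into mass-weighted centroids.

The constants are asymptotic, and their relative errors decay only as powers of $1/\log m$. We make no claim about running time or accuracy on encoder benchmarks. Theorem 6 concerns guarantees that hold for every history consistent with the state. A decoder that knows some nodes to be a uniform sample has further information and is outside its scope. The constant in Proposition 7, and the sharp gap when $R$ grows with $m$, remain open.

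## A PROOFS

### A.1 TEST READOUTS AND THE $k$-MEANS EXAMPLE

For a unit vector $u$, let $B_u\in\mathcal B_R$ give class one slope $Ru$ and intercept zero. Give every other class slope $-Ru$ and intercept $-\log(v-1)$. Then

$$f_{B_u}(x)=\log2+g(u^\top x),\qquad g(t)=\log\cosh(Rt).$$

Let $X$ be a uniformly chosen example and $\psi$ its centroid. Since $t^2/2-t^4/12\le\log\cosh t\le t^2/2$,

$$\mathbb E g(u^\top X)-\mathbb E g(u^\top\psi)\ge\frac{R^2}2u^\top Su-\frac{R^4}{12}\mathbb E(u^\top X)^4. \tag{9}$$

For Proposition 1, take one class with the $2m$ points $\frac{\sqrt3}2e_j\pm\frac12e_0$, $1\le j\le m$. Squared distances equal $1$ within a pair and are at least $3/2$ otherwise. The cost of a cell of size $k$ is $1/k$ times the sum of its squared pairwise distances, hence at least $(k-1)/2$. The total is therefore at least $m/2$, with equality only for the partition into the $m$ pairs.

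That partition has $S=e_0e_0^\top/4$, and $B_{e_0}$ has gap $\log\cosh(R/2)$. Splitting by sign instead gives $S\preceq\frac3{4m}I$. ∎

### A.2 PROOF OF THE CODEBOOK LEMMA

We use the following theorem of Rogers (1963). For an absolute constant $C$, a ball of radius $\rho\ge1$ in $\mathbb R^k$ can be covered by $Ck^{5/2}\rho^k$ unit balls. In bounded dimensions this is the elementary volume bound.

Assume $W\ne0$ and write $\tau=\tau(W)$. Taking $k=\lceil\ell\rceil$ in Equation (3) shows that $w_1/\tau\le e^2\lceil\ell\rceil$. Now let $k$ count the eigenvalues above $(1+\varepsilon)\tau$. If $k=0$, the codebook $\{0\}$ suffices. Otherwise, the arithmetic–geometric mean inequality and Equation (3) give

$$\prod_{i\le k}(w_i/\tau)^{1/2}\le e^{\ell'}. \tag{10}$$

In particular, $k\le4\ell/\varepsilon$.

For $j\ge1$, let $V_j$ be spanned by the eigenvectors with eigenvalues in $((1+\varepsilon)^j\tau,(1+\varepsilon)^{j+1}\tau]$, and let $k_j=\dim V_j$. The number of nonzero blocks is $J=O(\varepsilon^{-1}\log\ell)$. Let $V_0$ be their orthogonal complement.

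Decompose $x=\sum_jx_j$ accordingly. For each nonzero block with $j\ge1$, round $\|x_j\|^2$ up to a positive multiple $\rho_j^2$ of $\varepsilon/J$. There are at most $(1+J/\varepsilon)^J$ possible lists of radii. For each list, cover the radius-$\rho_j$ ball of $V_j$ by balls of radius $\rho_j(1+\varepsilon)^{-j/2}$. Let $\mathcal C$ contain all sums of one center from each block, over all lists.

Some codeword then has error at most

$$(1+\varepsilon)\tau\Big(\|x_0\|^2+\sum_{j\ge1}\rho_j^2\Big)\le(1+\varepsilon)^2\tau.$$

Block $j$ needs at most $Ck_j^{5/2}(1+\varepsilon)^{jk_j/2}$ centers. Equation (10) gives

$$\log|\mathcal C|\le\ell'+O(J\log\ell)=(1-\varepsilon)\ell+O(\ell^{1/3}\log^2\ell)\le(1-\varepsilon/2)\ell$$

for large $m$. ∎

### A.3 THE UPPER BOUND IN THEOREM 3

**Node count.** Each epoch multiplies the example count by at least $1+\gamma$. Only $O(\gamma^{-1}\log(1/\gamma))$ epochs can therefore be unmerged at any time. Each class has at most

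$$1+\lceil1/\gamma\rceil+O(\gamma^{-1}\log(1/\gamma))\,m^{1-\varepsilon/2}\le m$$

nodes, because $m^{\varepsilon/2}=\exp(\ell^{2/3}/2)$.

**One epoch.** Let $N=S-S^\circ$ and $D=\|N\|_F$ at the start of an epoch. Let $Z\succeq0$ be the matrix in Equation (1) for the examples of this epoch alone. A cell mean minimizes every positive semidefinite quadratic cost, so it does at least as well as the codeword. Thus

$$\langle N,Z\rangle\le\langle W,Z\rangle\le(1+\varepsilon)^2\tau(W)=\max_{K\in\mathcal K}\langle N,K\rangle=\langle N,S^\circ\rangle. \tag{11}$$

The first equality follows by projecting onto the leading positive eigenvectors of $N$. The second is the optimality condition for $S^\circ$.

The new examples form a fraction $a\in[\gamma/2,2\gamma]$ of the enlarged history. Before step 4, the discarded covariance is $(1-a)S+aZ$. We have $\|Z\|_F\le1$ and, for large $m$, $\|S^\circ\|_F\le\operatorname{tr}S^\circ\le2$. By Equation (11),

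$$\|(1-a)N+a(Z-S^\circ)\|_F^2\le(1-a)^2D^2+9a^2.$$

Step 4 involves at most a fraction $\gamma^2$ of the examples. It therefore adds a positive semidefinite matrix of trace at most $\gamma^2$. The distances to $\mathcal K$ before and after this step are at most one, since $0\in\mathcal K$. The next distance satisfies

$$D_+^2\le(1-\gamma/2)D^2+38\gamma^2.$$

**All times.** Starting from $D=0$, induction gives $D^2\le76\gamma$. Within an epoch, $S$ moves by at most $4\gamma$ in Frobenius norm. For large $m$, it is therefore always within $10\ell^{-2}$ of $\mathcal K$.

Let $S^\circ$ now denote the projection of the current $S$. By convexity of the norm,

$$\|S^\circ\|_p\le(1+\varepsilon)^2\max_{k>0}k^{-\nu}e^{-2\ell'/k}=(1+\varepsilon)^2\Big(\frac{\nu}{2e\ell'}\Big)^\nu.$$

Interpolating between the trace and operator norms gives $\|S-S^\circ\|_p\le3^{1/p}(10\ell^{-2})^\nu=o(\ell^{-\nu})$. This proves Equation (6). ∎

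### A.4 THE HARD HISTORY

Let $d=\lceil2\ell/\nu\rceil$, and let $X$ be uniform on

$$A=\{x\in\mathbb R^d:\|x\|\le1,\ \|x\|_\infty\le d^{-1/3}\}.$$

A coordinate of a uniform point in the ball exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Hence $A$ contains a fraction $1-o(1)$ of the ball, and $\operatorname{vol}(A)^{2/d}=(1+o(1))2\pi e/d$.

Suppose $c(X)$ takes at most $m$ values, and put $E=\mathbb E\|X-c(X)\|^2$. Gaussian laws maximize differential entropy at a given second moment, so

$$\log\operatorname{vol}(A)\le\log m+\frac d2\log\frac{2\pi eE}{d}.$$

It follows that $E\ge(1-o(1))m^{-2/d}=(1-o(1))e^{-\nu}$.

Take a large independent sample from $A$, close it under coordinate permutations and sign changes, and give all points one label. As the sample grows, its law converges to that of $X$ in quadratic Wasserstein distance. The square root of the optimal $m$-point quantization error is 1-Lipschitz in this distance. We can thus fix a finite history in $A$ for which

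$$\mathbb EX=0,\qquad \operatorname{Cov}X=\frac{1-o(1)}dI\preceq\frac Id,\qquad \sup_{\|u\|=1}\mathbb E(u^\top X)^4=O(d^{-2}), \tag{12}$$

and every summary has $\operatorname{tr}S\ge(1-o(1))e^{-\nu}$.

The inequality $\|S\|_p\ge d^{-\nu}\operatorname{tr}S$ proves the lower bound in Theorem 3. For $\nu=1$, some coordinate has $S_{ii}\ge(1-o(1))/(2e\ell)$. Equation (9) with $u=e_i$ then proves the lower bound in Theorem 4. ∎

### A.5 GAUSSIAN HASHING

For a partition with residuals $\xi_i=x_i-\psi(i)$, define

$$M_4=\sup_{\|u\|=1}\frac1n\sum_i(u^\top\xi_i)^4.$$

**Lemma 8 (Oblivious residuals).** *There is an oblivious rule with at most $m$ indices such that, on every history,*

$$\mathbb E\|S\|_{\rm op}\le\frac{1+o(1)}{2\ell},\qquad \mathbb EM_4=O(\ell^{-2}).$$

*These bounds hold whether or not its cells are split by class.*

*Proof.* Set $T=\lceil\ell^4\rceil$ and $m_0=\lfloor m/T\rfloor$. Draw independent standard Gaussian vectors $z_{a,j}\in\mathbb R^{r+1}$ for $a\le T$ and $j\le m_0$. Lift each example to the unit vector $\tilde x=(x,\sqrt{1-\|x\|^2})$. Each example draws an independent uniform group $a$ and receives the index $(a,\arg\max_jz_{a,j}^\top\tilde x)$.

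Condition on the groups. The winning vector for an example is $z=M\tilde x+z_\perp$. Here $M$ is a maximum of $m_0$ standard normals, and $z_\perp$ is an independent standard Gaussian on $\tilde x^\perp$. Put $t=\mathbb EM=(1+o(1))\sqrt{2\ell}$. The Gaussian Poincaré and concentration inequalities give $\operatorname{Var}M\le1$ and $\mathbb E(M-t)^4=O(1)$.

For a unit $u\in\mathbb R^r\times\{0\}$, the variable $u^\top(z/t-\tilde x)$ therefore has second moment at most $t^{-2}$ and fourth moment $O(t^{-4})$. The vector $z/t$ is constant on each cell. Replacing a constant by the cell mean cannot increase the $L^2$ error and at most doubles the $L^4$ error. Hence, for each $u$,

$$\mathbb E\sum_i(u^\top\xi_i)^2\le nt^{-2},\qquad \mathbb E\sum_i(u^\top\xi_i)^4=O(nt^{-4}). \tag{13}$$

For $k\in\{2,4\}$, let $Y_a$ be the sum of $\xi_i^{\otimes k}$ over the $n_a$ examples in group $a$. These tensors are conditionally independent. They have Frobenius norm at most $2^kn_a$ and vanish when $n_a\le1$. Also,

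$$\mathbb E\sum_an_a^2\mathbf 1_{\{n_a\ge2\}}\le2\,\mathbb E\sum_an_a(n_a-1)\le2n^2/T.$$

The expected Frobenius deviation of $\sum_aY_a$ from its conditional mean is thus $O(n\ell^{-2})$. This bounds the deviation along every $u^{\otimes k}$ simultaneously, and Equation (13) gives the claim. ∎

### A.6 FROM COVARIANCE TO MULTICLASS CROSS-ENTROPY

**Lemma 9 (Refinement).** *Partition the history into buckets $A$, not necessarily class-pure, with sizes $n_A$ and fourth-moment parameter $M_4$. Let a summary refine these buckets, and let $S_A$ be its matrix (1) within $A$. Then*

$$\Gamma_R\le\frac{R^2}2\sum_A\frac{n_A}n\|S_A\|_{\rm op}+\frac83e^{2R}R^3M_4^{3/4}. \tag{14}$$

*Proof.* Fix $B$, and let $p(y)$ be its softmax prediction at $y$. In each bucket, expand $f_B$ to second order around the bucket mean $\mu_A$. The constant and linear terms cancel in Equation (2). The quadratic terms contribute

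$$\frac{n_A}{2n}\operatorname{tr}\big(\nabla^2f_B(\mu_A)S_A\big).$$

This Hessian is the covariance of $b_c$ under $p(\mu_A)$, so its trace is at most $R^2$.

The third derivative at $y$ in direction $\xi$ is the third central moment of $b_c^\top\xi$ under $p(y)$. On the unit ball, $p_c(y)\le e^{2R}p_c(0)$. The Taylor remainder at $\mu_A+\xi$ therefore has absolute value at most

$$\frac86e^{2R}\sum_cp_c(0)\,|b_c^\top\xi|^3.$$

By Hölder's inequality, its average over the examples is at most $\frac43e^{2R}R^3M_4^{3/4}$. Jensen's inequality gives the same bound for the weighted centroids. ∎

Create the buckets using Lemma 8 with $m_1=\lceil\exp(\ell^{3/4})\rceil$ indices. Then

$$\mathbb EM_4^{3/4}=O(\ell^{-9/8})=o(1/\ell).$$

Give each bucket $m_2=\lfloor m/m_1\rfloor$ nodes per class, so that $\log m_2=(1-o(1))\ell$.

Running Algorithm 1 in each bucket gives $\|S_A\|_{\rm op}\le(1+o(1))/(2e\ell)$. Equation (14) then proves Equation (7).

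Alternatively, refine the buckets by an independent copy of the rule in Lemma 8, with budget $m_2$. The combined rule is oblivious. Conditional on the buckets, $\mathbb E\|S_A\|_{\rm op}\le(1+o(1))/(2\ell)$. This proves the upper bound in Theorem 5.

For two classes, put $a=b_1-b_2$. Then $\|a\|\le2R$ and $\nabla^2f_B\preceq aa^\top/4$. QUILT's correction is $C_\Delta(B)=na^\top Sa/8$, so

$$0\le L-L_{\mathcal Q}\le C_\Delta\le nR^2\|S\|_{\rm op}/2. \tag{15}$$

Theorem 3 now gives the deterministic statement in Theorem 4. ∎

### A.7 THE OBLIVIOUS LOWER BOUND

Set $k=\lfloor\ell^{1/4}\rfloor$, $\kappa=\ell^{-1/4}$ and $\sigma^2=1-\kappa^2$. Draw a standard Gaussian matrix $U\in\mathbb R^{r\times k}$. Given $U$, generate independent examples of one class as follows. Draw $s$ uniformly from the radius-$\kappa$ sphere in $\mathbb R^k$, and $z\sim\mathcal N(0,I_r)$. Let $x$ be the projection of $(Us+\sigma z)/\sqrt r$ onto the unit ball.

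Write $h=(h_1,\dots,h_n)$. For a generic example, let $J=h_I(x)$, where $I$ is an independent uniform index.

**Fisher information.** Let $P_j(s)=\Pr(J=j\mid s,U,h)$, omitting cells for which it vanishes identically. It equals $\mathbb E_z\varphi_j(Us+\sigma z)$ for a function $0\le\varphi_j\le1$ determined by $h$. Differentiating the Gaussian density gives

$$\nabla\log P_j(s)=\sigma^{-1}U^\top\bar z_j,\qquad \bar z_j=\mathbb E[z\mid J=j,s,U,h].$$

For every vector $w$, Jensen's inequality gives $e^{w^\top\bar z_j}\le e^{\|w\|^2/2}/P_j$. Taking $w=\bar z_j$ shows that $\|\bar z_j\|^2\le2\log(1/P_j)$. Hence $\sum_jP_j\|\bar z_j\|^2\le2\ell$.

The vector $\bar z_j$ depends on $U$ only through $Us$. For any unit $e\perp s$, the vector $Ue$ is standard Gaussian and independent of $Us$. The tangential gradient on the sphere therefore satisfies

$$\mathbb E\|\nabla_T\log P_J(s)\|^2\le2(k-1)\ell/\sigma^2. \tag{16}$$

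**Estimation error.** Put $\hat s=\mathbb E[s\mid J,U,h]$ and $D=\mathbb E\|s-\hat s\|^2$, so that $\mathbb E\,\hat s^\top s=\kappa^2-D$. Integration by parts on the sphere gives

$$\mathbb E_s\nabla_TP_j=(k-1)\kappa^{-2}\,\mathbb E_s[sP_j].$$

Tangential gradients are orthogonal to $s$. Cauchy–Schwarz and Equation (16) thus give

$$(k-1)(1-D/\kappa^2)=\mathbb E\,(\hat s-s)^\top\nabla_T\log P_J\le\sqrt{2D(k-1)\ell/\sigma^2}.$$

Either $D\ge k/\ell$, or $D/\kappa^2\le\ell^{-1/4}$. In both cases,

$$D/k\ge(1-o(1))/(2\ell). \tag{17}$$

**Cross-entropy.** For a scalar variable $t$, define

$$\mathcal G(t)=\mathbb Eg(t)-\mathbb Eg(\mathbb E[t\mid J,U,h]).$$

On $[-\kappa,\kappa]$ we have $g''\ge(1-o(1))R^2$. By Equation (17), some coordinate $a$ has $\mathcal G(s_a)\ge(1-o(1))R^2/(4\ell)$.

Let $u=Ue_a/\|Ue_a\|$. At fixed $m$, we have $u^\top x-s_a\to0$ in $L^1$ as $r\to\infty$. The functional $\mathcal G$ is $2R$-Lipschitz in $L^1$, whatever the rule. The same lower bound therefore holds for $\mathcal G(u^\top x)$ when $r$ is large.

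Given $U,h$, the empirical mean of $g(u^\top x_i)$, the cell proportions, and the normalized cell sums of $u^\top x_i$ are averages of independent bounded variables. Each is within $O(n^{-1/2})$ of its expectation in $L^1$. The map $(w,t)\mapsto wg(t/w)$ is Lipschitz on $|t|\le w$. Thus the expected empirical gap at $B_u$ differs from $\mathcal G(u^\top x)$ by $O(mn^{-1/2})$.

Take $n$ large. Since the bound holds on average over histories, it holds for some fixed history. This completes Theorem 5. ∎

### A.8 TWO HISTORIES WITH THE SAME STATE

Put $\delta=R^{-1/2}<1/10$. Scale the history of Appendix A.4, with $\nu=1$, by $1-\delta$. Fix any summary and let $\xi=X-\psi$. Then $S\preceq I/d$ and

$$\theta:=\frac{\operatorname{tr}S}d\ge(1-o(1))\frac{(1-\delta)^2}{2e\ell}.$$

Each of the $\lfloor\sqrt d\rfloor$ largest diagonal entries is at least $\theta-d^{-3/2}$, which exceeds $1/(4d)$ for large $m$. Call one of these coordinates $1$. Since $\sum_jS_{1j}^2\le d^{-2}$, another of them, called $2$, has $|S_{12}|=O(d^{-5/4})$.

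**Construction.** For $a\in\{1,2\}$, put $w^a=Se_a/S_{aa}$. Then $\|w^a\|^2\le\|S\|_{\rm op}/S_{aa}\le4$. Let $\zeta_a$ be independent of $X$ and its cell, symmetric, supported on $\{0,\pm\delta/4\}$, and of variance $S_{aa}$. This is possible for large $m$. Define

$$X^a=X+w^a(\zeta_a-\xi_a),$$

keeping the label and cell of $X$. This is a finite weighted history. For large $m$,

$$\|X^a\|\le1-\delta+2(\delta/4+2d^{-1/3})\le1.$$

Cell masses and means are unchanged. The vector $\xi-w^a\xi_a$ is uncorrelated with both $\xi_a$ and $\zeta_a$, and these two variables have equal variance. The residual covariance is therefore still $S$. Both histories have the original $(G,H,\mathcal Q)$.

**Losses.** Coordinate $a$ of $X^a$ equals $\psi_a+\zeta_a$. Since $g$ is $R$-Lipschitz,

$$\mathbb Eg(X^a_a)\le\mathbb Eg(\psi_a)+4RS_{aa}/\delta.$$

For $b\ne a$, coordinate $a$ of $X^b$ differs from $X_a$ by $O(d^{-3/4})$ in $L^2$. Since $|g'(t)|\le R^2|t|$ and $\mathbb EX_a^2\le1/d$, this changes its expected $g$-value by $O(d^{-5/4})$. Equations (9) and (12) give

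$$\mathbb Eg(X^b_a)\ge\mathbb Eg(\psi_a)+R^2S_{aa}/2-o(1/\ell).$$

Let $L^1,L^2$ be the two summed losses. Their label terms agree. Thus $(L^2-L^1)/n$ is at least $\omega$ at $B_{e_1}$ and at most $-\omega$ at $B_{e_2}$, where

$$\omega=(1-8\delta)\frac{R^2\theta}2-o(1/\ell)\ge(1-10\delta-o(1))\frac{R^2}{4e\ell}.$$

For any $\widehat L$, we conclude that $\operatorname{osc}(L^1-\widehat L)+\operatorname{osc}(L^2-\widehat L)\ge2n\omega$. This proves Theorem 6. ∎

### A.9 EXCESS LOSS OF THE LEARNED READOUT

By Equation (15), $L-L_{\mathcal Q}-\alpha C_\Delta$ has oscillation at most $nR^2\|S\|_{\rm op}/2$ for $\alpha\in\{0,1\}$. Oscillation bounds excess loss, so Theorem 3 gives the upper bound in Proposition 7.

**The stream.** First present the history of Appendix A.4, with $\nu=1$, as class one. Then choose a coordinate $i$ uniformly at random. Present three times as many examples of class two, all equal to $-Re_i/(4d)$.

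Let $S$ now denote the matrix (1) for class one alone. When that class ends, the numbers $dS_{jj}$ lie in $[0,1]$ and average at least $1/e-o(1)$. With probability at least $1/7$, therefore, $dS_{ii}\ge1/4$. Later merges preserve this inequality. Condition on this event.

**The objectives.** Write the logit difference as $a^\top x+\beta$, where $\|a\|\le2R$. By Equation (12), both mean objectives equal $\log(1+e^\beta)-\beta/4+O(1/d)$, uniformly in $a$ and $\beta$. Their minimizers thus have $\beta=-\log3+o(1)$.

Expand in $a^\top x$ at such an intercept. The cubic remainder is $O(d^{-3/2})$ by Equation (12), and also for the centroids by Jensen's inequality. Apart from the common term in $\beta$, the historical and compressed objectives are

$$\frac3{64d}\big[q(a)+o(1)\big]\qquad\text{and}\qquad\frac3{64d}\big[q_\alpha(a)+o(1)\big],$$

where

$$q(a)=\tfrac12\|a\|^2-Ra_i,\qquad q_\alpha(a)=q(a)+\tfrac12\Big(\frac{4\alpha}3-1\Big)d\,a^\top Sa.$$

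The learned vector $\hat a$ therefore minimizes $q_\alpha$ over $\|a\|\le2R$ up to $o(1)$.

**Separation.** The minimizer of $q$ is $Re_i$. At that point $|\partial_iq_\alpha|\ge R/12$, and the Hessian of $q_\alpha$ has norm at most $4/3$. At any point within $R/32$ of $Re_i$, we thus have $|\partial_iq_\alpha|\ge R/24$. A feasible coordinate step of length $R/32$ then lowers $q_\alpha$ by at least $R^2/1536$.

For large $m$, it follows that $\|\hat a-Re_i\|>R/32$. Since $q(\hat a)-\min q=\|\hat a-Re_i\|^2/2$, the excess mean loss is at least an absolute constant times $R^2/d$. Averaging over $i$ gives a fixed stream with the claimed expected excess. ∎
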